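# The Logarithmic Price of Conservative Bandits and Reinforcement Learning in Expectation

Claude

*Autonomous unpublished manuscript*

## Abstract

A conservative agent must keep its cumulative reward above a $1-\alpha$ fraction of that of a baseline policy. Known algorithms pay an additive regret of order $1/\alpha$ for this, even when they are told the baseline's suboptimality gap. We show that if the constraint is imposed in expectation and a positive lower bound on the gap is known, the price falls to order $\log(1/\alpha)$. For a known gap, we give black-box reductions from and to the non-conservative problem. They match, up to logarithms that do not involve $\alpha$, in multi-armed bandits, linear bandits and tabular MDPs. We also identify the exact coefficient of $\log(1/\alpha)$ for any problem class with $\sqrt T$ regret. For Bernoulli bandits whose gap is only known to lie in an interval, we determine the minimax regret up to universal constants. Under the high-probability constraint the price remains $1/\alpha$, so the two standard formulations are exponentially far apart.

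## 1 Introduction

This paper is about bandits and reinforcement learning (RL) when the agent must keep pace with a baseline policy of known value $\mu_0$. After $t$ rounds the agent may trail the baseline by at most $\epsilon t$, where $\epsilon=\alpha\mu_0$. Wu et al. (2016) introduced two versions of this constraint, one with high probability and one in expectation. They obtained the same regret for both.

Yang et al. (2022) gave a general recipe. Suppose a non-conservative algorithm has regret $C\sqrt T$ and the baseline's gap $\Delta_0$ is known. Their Budget-Exploration algorithm plays the baseline until it has saved enough to cover all later losses, and then switches. The additional regret is
$$\widetilde O\Big(\frac{C^2\Delta_0}{\epsilon(\epsilon+\Delta_0)}\Big),$$
which is about $C^2/\epsilon$ for small $\epsilon$. They also give a lower bound of this form under the high-probability constraint. To our knowledge, no better upper bound is known under the constraint in expectation. We determine how far the bound can be improved there.

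### 1.1 Our Contributions

**Lower Bounds.** We attach to each problem class a *critical rate* $\lambda^\star$. It is the largest discount rate at which some algorithm beats the baseline on every instance.

- With a known gap $\Delta$, regret of order $(\Delta/\lambda^\star)\log(1+\Delta/\epsilon)$ is unavoidable (Theorem 1).
- A non-conservative minimax lower bound yields an upper bound on $\lambda^\star$, in a black-box way (Theorem 2).

**Upper Bounds.**

- Randomizing the switching time of Budget-Exploration makes the price logarithmic in $1/\epsilon$ (Theorem 4). A lower bound on the gap is enough, and Theorem 5 adapts to the true gap.
- The exact coefficient of $\log(1/\epsilon)$ is $\Delta/\lambda^\star$ (Theorem 6). For $K$ Bernoulli arms and $\mu_0=1/2$, it is $(1+o(1))K/(8\Delta)$ as $K\to\infty$ and $\Delta\to0$.
- For the same bandits with $\Delta_0$ known to lie in $[\gamma,\Gamma]$, the minimax regret is, up to universal constants,
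$$\min\Big\{\Gamma T,\ \sqrt{KT}+\frac{K\Gamma}{\gamma^2}\log\Big(1+\frac{\gamma^2}{\Gamma\epsilon}\Big)\Big\}.\tag{1}$$
The familiar price $K/\epsilon$ is the endpoint $\gamma\to0$ of this formula.

| Setting | Yang et al. (2022), upper bound | Our lower bound | Our upper bound |
|---|---|---|---|
| Multi-armed bandits | $\widetilde O(K/\epsilon)$ | $\Omega(K\ell)$ | $O(K\ell)$ |
| Linear bandits | $\widetilde O(d^2/\epsilon)$ | $\Omega(d^2\ell)$ | $\widetilde O(d^2\ell)$ |
| Tabular MDPs | $\widetilde O(SAH^3/\epsilon)$ | $\Omega(SAH^3\ell)$ | $\widetilde O(SAH^3\ell)$ |
| Low-rank MDPs | $\widetilde O(d^3H^4/\epsilon)$ | $\Omega(d^2H^3\ell)$ | $\widetilde O(d^3H^4\ell)$ |

*Table 1: The additive term under the constraint in expectation, for a known gap $\Delta\ge\epsilon$, with $\ell=\Delta^{-1}\log(1+\Delta/\epsilon)$. Here $d$ is the dimension, and $S,A,H$ count states, actions and stages. Lower bounds are for small enough $\Delta$ and are capped at order $\Delta T$. Our hidden logarithms do not involve $\epsilon$.*

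The constraint in expectation suits an operator who runs many independent copies of a learner on a common account. It does not protect a single run. Appendix D shows that protecting a single run still costs $K/\epsilon$ when the gap is known. For example, take $\epsilon=1/T$, $\Delta_0=1/4$ and fixed $K$. The minimax regret is then $\Theta(\sqrt T)$ under the constraint in expectation and $\Theta(T)$ under the other.

### 1.2 Main Difficulties and Technique Overview

#### 1.2.1 Lower Bounds

The usual argument says that losses must be saved for in advance. This fails in expectation, because runs that have finished learning pay for runs that have just begun. We instead sum the $T$ constraints with geometric weights. If the regret were too small, the result would be an algorithm that beats the baseline under heavy discounting. Restarting that algorithm repeatedly would violate the non-conservative lower bound.

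#### 1.2.2 Upper Bounds

Launching the non-conservative algorithm costs about $C^2/\Delta_0$ once, and then earns about $\Delta_0$ per round. The probability of having launched can therefore grow exponentially, at rate $\Delta_0^2/C^2$. If only $\Delta_0\ge\gamma$ is known, the safe rate $\gamma^2/C^2$ is too slow for instances with a large gap. We then spend half of the expected earnings on a second learner, which is active in every run and finds large improvements early.

### 1.3 Related Work

Conservative exploration has been studied in multi-armed bandits (Wu et al., 2016), linear and contextual bandits (Kazerouni et al., 2017; Deb et al., 2025) and MDPs (Garcelon et al., 2020; Yang et al., 2022). All of these bounds are polynomial in $1/\alpha$. The lower bound of Wu et al. holds in expectation, but it requires safety on an instance where the baseline is optimal. It thus concerns the case $\gamma=0$ of (1). Müller et al. (2025) obtain constant expected loss relative to a baseline that puts mass on every arm. We assume no such coverage.

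Several ideas come from elsewhere. Exploitation gains finance a growing probability of exploration in incentivized exploration (Kremer et al., 2014; Sellke and Slivkins, 2021). There the constraints are averaged over a prior, whereas ours hold on each instance. For deterministic cash flows, the link between the internal rate of return and growth under reinvestment is classical (Dorfman, 1981; Cantor and Lippman, 1983). Our $\lambda^\star$ is a maximin version of that rate. Pausing a learner according to its realized rewards appears in Wu et al. (2016, Section 4).

## 2 Preliminaries

**Notations.** We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants. For a rate $\lambda>0$ we always put $\beta=e^{-\lambda}$.

**Decision problems.** A class $\mathcal M$ is a set of instances with a common policy set and uniformly bounded values. In round $t$ the agent picks a policy $\pi_t$. It receives feedback whose law depends only on $\pi_t$ and the instance, including a return $Y_t$ with mean $V^{\pi_t}$. A round is a pull in bandits and an episode in RL. The regret is $R_T=\sum_{t\le T}(V^\star-V^{\pi_t})$.

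**The baseline.** The policy $\pi_0$ has known value $\mu_0>0$ and gap $\Delta_0=V^\star-\mu_0$. We say that $\mathcal M$ *has gap* $\Delta$ if $\Delta_0=\Delta>0$ on all its instances. The baseline is *external* if it is an extra action that returns $\mu_0$ and reveals nothing else, as in Appendix A of Yang et al. (2022).

**Bernoulli bandits.** Let $K\ge16$, $0\le\gamma\le\Gamma\le1/4$ and $\Gamma>0$. The class $\mathcal K(\gamma,\Gamma)$ consists of all $K$-armed Bernoulli bandits with an external baseline of value $1/2$ and $\Delta_0\in[\gamma,\Gamma]$. We write
$$\Psi(\gamma,\Gamma)=\frac{\Gamma}{\gamma^2}\log\Big(1+\frac{\gamma^2}{\Gamma\epsilon}\Big),\qquad \Psi(0,\cdot)=\frac1\epsilon .$$
This function is nondecreasing in $\Gamma$ and at most $1/\epsilon$.

## 3 General Framework for Conservative Exploration in Expectation

Let $g_t=\mathbb E[V^{\pi_t}]-\mu_0$ be the expected gain in round $t$, and let $G(t)=\sum_{s\le t}g_s$. Fix $\epsilon=\alpha\mu_0>0$. Following Wu et al. (2016, Section 3.4), we require
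$$G(t)\ge-\epsilon t\qquad\text{for all }t\le T\text{ and all instances in }\mathcal M.\tag{2}$$
Let $\mathcal R_T(\mathcal M,\epsilon)$ be the infimum of $\sup_{\mathcal M}\mathbb E R_T$ over randomized algorithms that satisfy (2).

### 3.1 Critical Rate of a Problem Class

**Definition 1.** The *discounted gain* of an algorithm on an instance is $J_\lambda=\sum_{t\ge1}\beta^{t-1}g_t$. A rate $\lambda>0$ is *attainable* if some algorithm, not necessarily conservative, has $\inf_{\mathcal M}J_\lambda>0$. The *critical rate* $\lambda^\star$ is the supremum of the attainable rates.

Discounting is tied to (2) through summation by parts:
$$\sum_{s\le t}\beta^{s-1}g_s=(1-\beta)\sum_{s<t}\beta^{s-1}G(s)+\beta^{t-1}G(t).\tag{3}$$
All weights on the right are nonnegative. So if one sequence has larger partial sums than another, it also has a larger discounted sum.

## 4 Regret Lower Bounds for Conservative Exploration

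**Theorem 1.** Suppose $\mathcal M$ has gap $\Delta\ge\epsilon$ and $\lambda$ is not attainable. Then
$$\mathcal R_T(\mathcal M,\epsilon)+\Delta\ \ge\ \frac\Delta\lambda\log\frac{\Delta+\epsilon}{\epsilon+\Delta e^{-\lambda T}}\ \ge\ \frac13\min\Big\{\Delta T,\ \frac\Delta\lambda\log\Big(1+\frac\Delta\epsilon\Big)\Big\}.$$

The next result supplies unattainable rates.

**Theorem 2 (Black-box reduction).** Let $\mathcal M$ have gap $\Delta$ and an external baseline. Suppose that, for some $N$, every algorithm that never plays $\pi_0$ has $\sup_{\mathcal M}\mathbb ER_N\ge2\Delta N$. Then no $\lambda\ge1/N$ is attainable. Consequently, for $\epsilon\le\Delta$,
$$\mathcal R_T(\mathcal M,\epsilon)\ge\frac\Delta3\min\Big\{T,\ N\log\Big(1+\frac\Delta\epsilon\Big)\Big\}-\Delta.$$

**Proof Sketch.** A conservative algorithm with regret $R$ does at least as well, cumulatively, as losing $\epsilon$ for $R/\Delta$ rounds and gaining $\Delta$ afterwards. That stream has positive discounted gain unless $e^{-\lambda R/\Delta}\lesssim\epsilon/\Delta$. This gives Theorem 1. For Theorem 2, we restart an algorithm with positive discounted gain at geometric times and skip its baseline rounds. Full proofs are in Appendix B.

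**Examples of Lower Bounds.** Suppose a $\xi\sqrt N$ lower bound is proved on instances that share one optimal value $V^\star$. Take $N=\lfloor\xi^2/(4\Delta^2)\rfloor$ and add an external baseline of value $V^\star-\Delta$. Theorem 2 then gives the term $(\xi^2/\Delta)\log(1+\Delta/\epsilon)$. The families listed in Appendix A give the last three rows of Table 1.

For multi-armed bandits we can also treat a gap that is not known exactly.

**Theorem 3.** For all $T\ge1$ and $\epsilon>0$,
$$\mathcal R_T(\mathcal K(\gamma,\Gamma),\epsilon)\gtrsim\min\{\Gamma T,\ \sqrt{KT}+K\Psi(\gamma,\Gamma)\}.$$

## 5 Upper Bounds

In this section $\widetilde{\mathfrak A}$ is a non-conservative algorithm, and $\Delta_0\ge\gamma$ on all of $\mathcal M$. The baseline need not be external. Proofs are in Appendix C.

### 5.1 The Random-Launch Algorithm

> **Algorithm 1 (Random-Launch).** Input: $\widetilde{\mathfrak A}$, $C$, $\gamma>0$, $\epsilon$.
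> 1. Set $N=C^2/\gamma^2$, $\kappa=2\epsilon/\gamma$ and $F(t)=\min\{1,\kappa((1+1/N)^t-1)\}$.
> 2. Draw a launch round $L\ge1$ with $\mathbb P(L\le t)=F(t)$.
> 3. Play $\pi_0$ before round $L$, and run $\widetilde{\mathfrak A}$ from round $L$ on.

**Theorem 4.** Suppose $\widetilde{\mathfrak A}$ has $\mathbb ER_n\le C\sqrt n$ on $\mathcal M$ for all $n\le T$. Then Random-Launch satisfies (2), and
$$\mathbb ER_T\le C\sqrt T+\Delta_0\Big(1+\frac{C^2}{\gamma^2}\Big)\log\Big(1+\frac{\gamma}{2\epsilon}\Big).$$

Taking $\gamma=\Delta_0$ and the algorithms of Appendix A gives the upper bounds in Table 1.

### 5.2 The Probe-and-Launch Algorithm

Theorem 4 is loose when $\Delta_0\gg\gamma$. The next algorithm also explores before the launch.

> **Algorithm 2 (Probe-and-Launch).** Input: $\widetilde{\mathfrak A}$, $C$, $\gamma\ge0$, $\epsilon$.
> 1. With $N,\kappa$ as above, set $F(t)=\min\{1,\kappa((1+\frac1{2N})^t-1)\}$ and draw $L$ from $F$. If $\gamma=0$, set $F\equiv0$ and $L=\infty$.
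> 2. Set $b(t)=\frac\gamma4\sum_{s\le t}F(s)+\frac{\epsilon t}2$ and $W=0$. Create a copy of $\widetilde{\mathfrak A}$, called the *probe*.
> 3. In a round $t<L$, if $W-1\ge-b(t)$, advance the probe one step and add $Y_t-\mu_0$ to $W$. Otherwise *wait*, that is, play $\pi_0$.
> 4. From round $L$ on, run a fresh copy of $\widetilde{\mathfrak A}$.

**Theorem 5.** Suppose returns lie in $[0,1]$, $C\ge1$, and $\widetilde{\mathfrak A}$ has $(\mathbb ER_n^4)^{1/4}\le C\sqrt n$ on $\mathcal M$ for all $n\le T$. Then Probe-and-Launch satisfies (2), and
$$\mathbb ER_T\lesssim C\sqrt T+C^2\Psi(\gamma,\Delta_0).$$

Lemma 1 in Appendix A gives $C\lesssim\sqrt K$ for bandits, with the baseline counted as one more arm. Always playing $\pi_0$ has regret at most $\Gamma T$. Together with Theorem 3, this proves (1).

**Corollary 1.** $\mathcal R_T(\mathcal K(\gamma,\Gamma),\epsilon)\asymp\min\{\Gamma T,\sqrt{KT}+K\Psi(\gamma,\Gamma)\}$.

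### 5.3 The Exact Coefficient

**Theorem 6.** Fix a class with gap $\Delta$ on which some algorithm has $\mathbb ER_n\le C\sqrt n$ for all $n$. Then $\lambda^\star\in[\Delta^2/C^2,\infty]$. If $\epsilon\to0$ and $T/\log(1/\epsilon)\to\infty$, then
$$\Big(\frac\Delta{\lambda^\star}-o(1)\Big)\log\frac1\epsilon\ \le\ \mathcal R_T(\mathcal M,\epsilon)\ \le\ \Big(\frac\Delta{\lambda^\star}+o(1)\Big)\log\frac1\epsilon+C\sqrt T.$$
In particular, $\mathcal R_T/\log(1/\epsilon)\to\Delta/\lambda^\star$ if also $T=o(\log^2(1/\epsilon))$.

**Theorem 7.** The class $\mathcal K(\Delta,\Delta)$ has
$$\lambda^\star=\frac{8\Delta^2}K\Big(1+O\Big(\Delta+\frac{\log K}K\Big)\Big).$$

## 6 Conclusion

When the baseline is known to be suboptimal by a margin, conservative exploration in expectation costs only $\log(1/\alpha)$. For a known gap, the critical rate gives the exact coefficient. Two questions remain open here. Our bounds for low-rank MDPs differ by a factor $dH$, which comes from the non-conservative results we use. We also have not proved an analogue of Theorem 3 beyond multi-armed bandits.

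## A Bounds for Non-Conservative Exploration

The published results below are used only to instantiate Table 1.

**Lower bounds.** In each case, every algorithm suffers the stated expected regret on some member of a family whose instances share one optimal value.

- *Linear bandits* on the unit ball with standard Gaussian noise, $d\le2N$: regret $d\sqrt N/(16\sqrt3)$, on parameters with $\|\theta\|^2=d^2/(48N)$ (Lattimore and Szepesvári, 2020, Theorem 24.2).
- *Tabular MDPs*, $N\ge HSA$: regret $\sqrt{H^3SAN}/(48\sqrt6)$, on the instances $\mathcal M_{(h^*,\ell^*,a^*)}$ of Domingues et al. (2021, Theorem 9), under their Assumption 1 on $S,A,H$.
- *Low-rank (linear) MDPs*, $d\ge4$, $H\ge3$, $N$ large: regret $\Omega(\sqrt{d^2H^3N})$, on the family of Zhou et al. (2021, Remark 5.8 of the arXiv version). Its members differ only by a relabeling of the actions at each stage.

**Upper bounds.** With the doubling trick, $\mathbb ER_n\le C\sqrt n$ holds for all $n\le T$ with the following constants.

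- *Linear bandits:* $C=\widetilde O(d)$ (Lattimore and Szepesvári, 2020, Corollary 19.3).
- *Tabular MDPs:* $C=\widetilde O(\sqrt{SAH^3})$ (Zhang et al., 2024, Theorem 1).
- *Low-rank MDPs:* $C=\widetilde O(\sqrt{d^3H^4})$ (Jin et al., 2020).

For multi-armed bandits we need a moment bound without logarithms. The form of the bonus is taken from Simchi-Levi et al. (2022).

**Lemma 1.** For $K$ arms with rewards in $[0,1]$, some algorithm has $(\mathbb ER_n^4)^{1/4}\lesssim\sqrt{Kn}$ for all $n$.

*Proof.* First fix a horizon $m\ge K$ and put $h=\sqrt{m/K}$. An arm pulled $s$ times has index equal to its empirical mean plus $h/s$, or $+\infty$ if $s=0$. Always pull an arm of largest index.

Let $S_{i,s}$ be the sum of the first $s$ centered rewards of arm $i$, and let $*$ be an optimal arm. Hoeffding's lemma and Ville's inequality give $\mathbb P(\exists s:\pm S_{i,s}\ge a+bs)\le e^{-8ab}$ for either sign and all $a,b>0$. Hence each of
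$$Z_i=\sup_{s\ge0}\frac{S_{i,s}-s/h}h,\qquad Z=\sup_{s\ge1}\frac{h(-S_{*,s}-h)_+}s$$
exceeds $z>0$ with probability at most $e^{-8z}$.

The index of arm $*$ never falls below $V^\star-Z/h$. Suppose arm $i$ has gap $\Delta_i$ and is pulled $s+1\ge2$ times. Comparing indices at its last pull gives
$$s\Delta_i\le S_{i,s}+h+sZ/h\le h(1+Z_i)+s(1+Z)/h.$$
So $R_m\le K+h\sum_i(1+Z_i)+m(1+Z)/h$, which has $L^4$ norm $O(\sqrt{Km})$.

Now restart with horizons $K,2K,4K,\dots$ and add the norms. For $n<K$, use $R_n\le n\le\sqrt{Kn}$. ∎

## B Detailed Proofs for Lower Bounds

### B.1 Proof of Theorem 1

Take an algorithm that satisfies (2) and has worst-case expected regret $R$. Extend it by playing $\pi_0$ after round $T$. Put $k=\lceil R/\Delta\rceil$. We claim that
$$(\Delta+\epsilon)\beta^k\le\epsilon+\Delta\beta^T.\tag{4}$$
This is clear if $k>T$, so let $k\le T$.

For $s\le T$ we have $G(s)\ge-\epsilon s$, and also $G(s)=\Delta s-\mathbb ER_s\ge\Delta(s-k)$. So $G$ dominates the partial sums of the sequence that equals $-\epsilon$ for $s\le k$ and $\Delta$ for $k<s\le T$. By (3), on every instance,
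$$(1-\beta)J_\lambda\ge-\epsilon(1-\beta^k)+\Delta(\beta^k-\beta^T).$$
The right side does not depend on the instance. Since $\lambda$ is not attainable, it is at most $0$, which is (4). As $R+\Delta\ge\Delta k$, the first inequality of the theorem follows.

For the second, put $x=\epsilon/(\Delta+\epsilon)\le1/2$ and $f(u)=-\log(x+(1-x)e^{-u})$. This function is concave and increasing, with $f(0)=0$. Since $x^{2/3}(2-x)\le1$ on $(0,1/2]$,
$$f(\log(1/x))=-\log(x(2-x))\ge\tfrac13\log(1/x).$$
Therefore $f(\lambda T)\ge\frac13\min\{\lambda T,\log(1/x)\}$. ∎

### B.2 Proof of Theorem 2

Suppose $\lambda\ge1/N$ and an algorithm $\mathfrak B$ has $J_\lambda\ge w>0$ on all instances. We build an algorithm that never plays $\pi_0$ and works in independent cycles. Each cycle runs a fresh copy of $\mathfrak B$, and ends after each round with probability $1-\beta$. Rounds in which $\mathfrak B$ asks for $\pi_0$ are simulated internally, which is possible because the baseline is external. The remaining rounds are *real*.

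Fix an instance. Let $n_i$ be the number of real rounds in cycle $i$, and let $r_i\ge0$ be their total regret. A cycle reaches its $t$-th round with probability $\beta^{t-1}$, and baseline rounds have zero gain. Hence
$$\mathbb E[\Delta n_1-r_1]=J_\lambda\ge w.$$
In particular $\mathbb En_1>0$. So the index $Q$ of the cycle containing the $N$-th real round is an integrable stopping time.

After the $N$-th real round, the current cycle lasts a further $\beta/(1-\beta)\le1/\lambda\le N$ rounds on average. Thus $\mathbb E\sum_{i\le Q}n_i\le2N$. Applying Wald's identity twice,
$$\mathbb ER_N\le\mathbb EQ\cdot\mathbb Er_1\le\mathbb EQ\,(\Delta\,\mathbb En_1-w)\le2\Delta N-w.$$
This holds on every instance, contradicting the hypothesis. Theorem 1 with $\lambda=1/N$ gives the regret bound. ∎

### B.3 Searching for One Good Arm

For $k\ge8$ and $0<x\le1/4$, define
$$I(x)=\mathrm{kl}\big(\tfrac12-x,\tfrac12+x\big)=2x\log\frac{1+2x}{1-2x},\qquad\zeta=\frac{2(1+\log k)}k,\qquad\lambda_k(x)=\frac{I(x)}k\cdot\frac{1+\zeta}{1-\zeta}.$$
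In this range $I(x)\le9x^2$ and $\zeta\le0.77$. Hence $\lambda_k(x)\le72x^2/k$.

**Lemma 2.** Among the Bernoulli arms in $[k]$, let a uniformly random *good* arm have mean $\frac12+x$, and let the others have mean $\frac12-x$. Suppose the feedback of every other action does not depend on which arm is good. Then the following hold for any algorithm, on average over the good arm.

(a) If $\lambda\ge\lambda_k(x)$, then $\mathbb E\sum_{s\le t}\beta^{s-1}(V^{\pi_s}-\frac12)\mathbf 1\{\pi_s\in[k]\}\le0$ for all $t$.

(b) If the $j$-th pull from $[k]$ occurs by a fixed round, it selects the good arm with probability at most $\zeta/2+(j-1)I(x)/k$.

*Proof.* Let $p$ be the posterior distribution of the good arm, and let $U=k\prod_jp_j^{1/k}\in[0,1]$. Initially $U=1$, and actions outside $[k]$ leave $U$ unchanged. Let $P_\pm$ be the two reward laws. By Bayes' rule, a pull of any arm in $[k]$ multiplies $U$, in conditional expectation, by
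$$\rho=\sum_{y\in\{0,1\}}P_+(y)^{1/k}P_-(y)^{1-1/k}\ge e^{-I(x)/k}.$$
The last step is Jensen's inequality.

Apply the AM–GM inequality to $p_i/k$ and $(p_j)_{j\ne i}$. This gives $U\le k^{1/k}(1-p_i+p_i/k)$. Since $k^{-1/k}\ge1-(\log k)/k$, we obtain
$$p_i\le1-U+\zeta/2\qquad\text{for every }i.\tag{5}$$
Just before the $j$-th pull from $[k]$, we have $\mathbb EU=\rho^{j-1}\ge1-(j-1)I(x)/k$. This proves (b).

For (a), let $\Phi=x(1+\zeta)(1-U)/(1-\beta)\ge0$, and let $\Phi'$ be its value one round later. The condition on $\lambda$ gives
$$\frac{1-\beta\rho}{1-\beta}=1+\frac{1-\rho}{e^\lambda-1}\le1+\frac{I(x)}{k\lambda}\le\frac2{1+\zeta}.$$
If arm $i\in[k]$ is pulled, then conditionally on the past, by (5),
$$\Phi-\beta\,\mathbb E\Phi'=x(1+\zeta)\Big(1-\frac{1-\beta\rho}{1-\beta}U\Big)\ge x(1+\zeta-2U)\ge x(2p_i-1).$$
The last expression is the posterior expected gain of the pull. For any other action, $\Phi-\beta\Phi'\ge0$. Multiply by $\beta^{s-1}$ and sum over $s\le t$. The sum telescopes to at most the initial value of $\Phi$, which is $0$. ∎

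### B.4 Proof of Theorem 3

Let $R$ be the worst-case expected regret of an algorithm that satisfies (2). Let $N_i(t)$ count the pulls of arm $i$ in the first $t$ rounds. We use the following consequence of Markov's inequality, the chain rule for relative entropy and Pinsker's inequality.

**(CM)** Suppose two instances differ only in arm $i$, whose means are $u$ and $u'$. Suppose that in the first, $\mathbb EN_i(t)\le t/8$ and $\mathbb EN_i(t)\,\mathrm{kl}(u,u')\le1/8$. Then in the second, $\mathbb P(N_i(t)\le t/2)\ge1/2$.

**Step 1: the non-conservative term.** Put $\eta=\min\{\Gamma,\frac17\sqrt{K/T}\}$ and give every arm mean $\frac12+\Gamma-\eta$. Some arm has $\mathbb EN_i(T)\le T/K$. Raise its mean by $\eta$. The new instance has $\Delta_0=\Gamma$, and the divergence per pull is at most $16\eta^2/3$. By (CM),
$$R\ge\eta T/4\gtrsim\min\{\Gamma T,\sqrt{KT}\}\ge\Gamma.\tag{6}$$
This step does not use (2). By (6), it remains to prove $R+\Gamma\gtrsim\min\{\Gamma T,K\Psi(\gamma,\Gamma)\}$. We may assume $\gamma>0$, because the case $\gamma=0$ follows from inclusion of the classes as $\gamma\downarrow0$.

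**Step 2: $\Gamma\le2\gamma$.** If $\epsilon>\gamma$, then $K\Psi\le2K/\Gamma$. So $\min\{\Gamma T,K\Psi\}\le\sqrt{2KT}$, and (6) suffices.

If $\epsilon\le\gamma$, Lemma 2(a) shows that the rate $72\gamma^2/K$ is not attainable on the subclass $\mathcal K(\gamma,\gamma)$. Apply Theorem 1 and note that $\Psi\le(2/\gamma)\log(1+\gamma/\epsilon)$.

**Step 3: $\Gamma>2\gamma$.** Put $k=\lfloor K/2\rfloor$ and $\lambda=72\gamma^2/k$. For $j\in[k]$, let instance $M_j$ give mean $\frac12+\gamma$ to arm $j$, mean $\frac12-\gamma$ to the rest of $[k]$, and mean $\frac12-\Gamma$ to all arms $i>k$. Set
$$t=\Big\lfloor\min\Big\{T,\ \frac1\lambda\log\Big(1+\frac{\gamma^2}{\Gamma\epsilon}\Big)\Big\}\Big\rfloor .$$

Let $\overline{\mathbb E}$ denote the average over $j$. By (2) and (3), the discounted gain up to round $t$ is at least $-\epsilon\sum_{s\le t}\beta^{s-1}$. By Lemma 2(a), the arms in $[k]$ contribute at most $0$ to its average. Each pull of an arm $i>k$ contributes at most $-\Gamma\beta^{t-1}$. Therefore
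$$\overline{\mathbb E}\sum_{i>k}N_i(t)\le\frac\epsilon\Gamma\sum_{s\le t}\beta^{s-t}\le\frac{\epsilon(e^{\lambda t}-1)}{\Gamma\lambda}\le\frac k{72\Gamma^2}.$$
The left side is also at most $t$, and there are at least $k\ge8$ arms $i>k$. So some $j\le k$ and $i>k$ satisfy
$$\mathbb E_{M_j}N_i(t)\le\min\{t/8,\ 1/(72\Gamma^2)\}.$$

Raise the mean of arm $i$ in $M_j$ to $\frac12+\Gamma$. The new instance lies in $\mathcal K(\gamma,\Gamma)$, and all its other actions have gap at least $\Gamma/2$. Since $I(\Gamma)\le9\Gamma^2$, (CM) gives $R\ge\Gamma t/8$. By the choice of $t$, this is the required bound. ∎

## C Detailed Proofs for Upper Bounds

**Lemma 3.** Suppose $\Delta_0\ge\gamma>0$ and $\widetilde{\mathfrak A}$ has $\mathbb ER_n\le C\sqrt n$ for $n\le T$. Put $N=C^2/\gamma^2$. Start a fresh copy at an independent round $L$ with distribution function $F$. Then its contribution to $G(t)$, for $t\le T$, is at least
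$$\frac\gamma2\Big(\sum_{s\le t}F(s)-NF(t)\Big).$$

*Proof.* In $n\ge1$ rounds the copy gains at least $\gamma n-C\sqrt n\ge\frac\gamma2(n-N)$ in expectation. By round $t$ it has started with probability $F(t)$. The mean number of rounds it has played is $\sum_{s\le t}F(s)$. ∎

### C.1 Proof of Theorem 4

We have $F(0)=0$ and $F(s)-F(s-1)\le(F(s-1)+\kappa)/N$. Summing over $s\le t$ gives
$$NF(t)\le\sum_{s<t}F(s)+\kappa t.\tag{7}$$
By Lemma 3, $G(t)\ge-\gamma\kappa t/2=-\epsilon t$.

Almost surely $F(L-1)<1$. Since $\log(1+1/N)\ge1/(N+1)$, this gives $L-1\le(N+1)\log(1+1/\kappa)$. Each round before the launch costs $\Delta_0$. The remaining rounds cost at most $C\sqrt T$ in expectation. ∎

### C.2 Proof of Theorem 5

**The constraint.** If $\gamma>0$, inequality (7) holds with $2N$ in place of $N$. By Lemma 3, the launched copy contributes at least
$$\frac\gamma4\sum_{s\le t}F(s)-\frac{\epsilon t}2=b(t)-\epsilon t$$
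to $G(t)$. If $\gamma=0$, its contribution is $0\ge b(t)-\epsilon t$.

One probe step lowers $W$ by at most $1$, and $b$ is increasing. So $W\ge-b(t)$ after round $t$. The decision to probe is made before $Y_t$ is seen, so the probe contributes $\mathbb EW\ge-b(t)$. Adding the two contributions gives (2).

**The regret.** Each of the two copies has expected regret at most $C\sqrt T$. Each waiting round costs $\Delta_0$, so assume $\Delta_0>0$.

Generate the probe's first $T$ steps on its own clock; they have the law of an ordinary run of $\widetilde{\mathfrak A}$. Let $W_n$ be the value of $W$ after $n$ probe steps, and let $D=1+\max_{0\le n\le T}(-W_n)$. A waiting round $t$ satisfies $F(t)<1$ and $b(t)<D$.

If $\gamma=0$, there are therefore at most $2D/\epsilon$ waiting rounds. If $\gamma>0$ and $F(t)<1$, then
$$b(t)=\frac\epsilon2\sum_{s\le t}\Big(1+\frac1{2N}\Big)^s\ge\epsilon N\Big(\Big(1+\frac1{2N}\Big)^t-1\Big).$$
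By Jensen's inequality, the expected number of waiting rounds is then at most
$$(2N+1)\log\Big(1+\frac{\mathbb ED}{\epsilon N}\Big).$$
We have $N\ge1$, and $\log(1+cu)\le c\log(1+u)$ for $c\ge1$. So in both cases it suffices to show that $\mathbb ED\lesssim C^2/\Delta_0$.

Write $-W_n=R_n+E_n-\Delta_0n$, where $E_n=\sum_{j\le n}(V^{\pi_j}-Y_j)$ is a martingale with increments bounded by $1$. Let $X_m=\max_{n\le\min\{m,T\}}(R_n+|E_n|)$. The regret is nondecreasing in $n$. So the hypothesis and the maximal Azuma inequality give $\|X_m\|_4\le C'\sqrt m$, with $C\le C'\lesssim C$.

Put $m_j=2^j\lceil C'^2/\Delta_0^2\rceil$. Then
$$D\le1+X_{m_0}+\sum_{j\ge0}(X_{m_{j+1}}-\Delta_0m_j)_+ .$$
Since $(u-a)_+\le u^4/a^3$, the $j$-th term has mean at most $4C'^4/(\Delta_0^3m_j)\le2^{2-j}C'^2/\Delta_0$. Also $1+\mathbb EX_{m_0}\lesssim C'^2/\Delta_0$. Summing proves the claim. ∎

### C.3 Proof of Theorem 6

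Put $N=C^2/\Delta^2$. The given algorithm has $G(n)\ge\frac\Delta2(n-N)$. By (3), it has $J_\lambda\ge\frac\Delta2(\frac1{1-\beta}-N)$, which is positive at $\lambda=1/N$. So $\lambda^\star\ge1/N$.

**Lower bound.** There is nothing to prove if $\lambda^\star=\infty$. Otherwise apply Theorem 1 to a fixed $\lambda>\lambda^\star$, note that $e^{-\lambda T}=o(\epsilon)$, and let $\lambda\downarrow\lambda^\star$.

**Upper bound.** Fix an attainable $\lambda$. Let $\mathfrak B$ be an algorithm with expected gains $g_n^{\mathfrak B}$ and $\inf_{\mathcal M}J_\lambda\ge w>0$. Let $\epsilon\le\Delta/2$ and $t_1=\lceil\lambda^{-1}\log(\Delta/\epsilon)\rceil$. Then $\Delta\beta^{t_1}\le\epsilon$ and $\beta^{t_1}\le1/2$. We use two stages.

*Stage 1.* Start $\mathfrak B$ in round $l\in[t_1]$ with probability $(1-\beta)\beta^{t_1-l}$, and play $\pi_0$ before that. With the remaining probability, play $\pi_0$ throughout the stage. Since $g_n^{\mathfrak B}\le\Delta$, for $t\le t_1$ we have
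$$g_t=(1-\beta)\beta^{t_1-t}\sum_{n\le t}\beta^{n-1}g_n^{\mathfrak B}\ \ge\ (1-\beta)\beta^{t_1-t}\Big(w-\frac{\Delta\beta^t}{1-\beta}\Big)\ \ge\ (1-\beta)\beta^{t_1-t}w-\epsilon .$$
Thus (2) holds up to round $t_1$, and $G(t_1)+\epsilon t_1\ge w(1-\beta^{t_1})\ge w/2$. The expected regret of this stage is at most $(\Delta+\epsilon)t_1$.

*Stage 2.* Abandon $\mathfrak B$ and reset the clock. Play $\pi_0$ until launching the $C\sqrt n$-regret algorithm according to
$$F(t)=\min\{1,\ a(1+1/N)^{t-1}\},\qquad a=\min\{1,\ w/(\Delta N)\}.$$
As in (7), $NF(t)\le Na+\sum_{s<t}F(s)$. By Lemma 3, this stage contributes at least $-w/2$ at all times. So (2) continues to hold. At most $1+(N+1)\log(1/a)$ rounds precede the launch, and this number does not depend on $\epsilon$.

The total regret is at most $(\Delta/\lambda)\log(1/\epsilon)+O(1)+C\sqrt T$. Let $\lambda$ tend to $\lambda^\star$ through attainable rates. ∎

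### C.4 Proof of Theorem 7

Lemma 2(a) gives
$$\lambda^\star\le\lambda_K(\Delta)=\frac{8\Delta^2}K\Big(1+O\Big(\Delta^2+\frac{\log K}K\Big)\Big).$$

For the other direction we use a rule familiar from quickest search (Lai et al., 2011). Choose an arm uniformly at random. Pull it until its failures outnumber its successes in this visit. Then repeat with a new independent choice.

Take $\lambda=8\Delta^2/((1+2\Delta)K)$, and let $v_i$ be the expected discounted gain of one visit to arm $i$. The partial sums of $Y_t-\frac12$ within a visit never fall below $-\frac12$. So (3) gives $v_i\ge-\frac12$ for every arm.

By the gambler's ruin formula, a visit to an optimal arm never ends with probability $4\Delta/(1+2\Delta)$. For that arm,
$$v_i\ge\frac{4\Delta}{1+2\Delta}\cdot\frac\Delta{1-\beta}\ge\frac K2 .$$
Hence a visit to a uniformly random arm has expected discounted gain at least $1/(2K)$. The first visit has weight $1$ in $J_\lambda$, and later visits have nonnegative weights. So $J_\lambda\ge1/(2K)$ on every instance, and $\lambda^\star\ge\lambda$. ∎

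## D Comparison with the High-Probability Lower Bound

Theorem 1 of Yang et al. (2022) assumes that the constraint holds with high probability at all times, so Theorem 4 does not contradict it. Their proof is written with expectations. However, it uses the constraint at the random time when a given number of exploratory rounds has been played. Constraint (2) controls only deterministic times, and Theorem 4 shows that this difference matters.

To place both sides of the separation on the same class, we carry out their budget argument on $\mathcal K(\Delta,\Delta)$.

**Proposition 1.** Suppose that on every instance of $\mathcal K(\Delta,\Delta)$, with probability at least $5/6$, an algorithm has $\sum_{s\le t}(V^{\pi_s}-\frac12)\ge-\epsilon t$ for all $t\le T$. Then its worst-case expected regret $R$ satisfies
$$R\gtrsim\min\{\Delta T,\ \sqrt{KT}+K/\epsilon\}.$$

*Proof.* Use the prior of Lemma 2 with $k=K$ and $x=\Delta$. Put
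$$n=\lceil K/(900\Delta^2)\rceil,\qquad t_0=\min\{T,\lfloor\Delta n/(4\epsilon)\rfloor\}.$$
If fewer than $n$ non-baseline pulls occur by round $t_0$, complete them, for the analysis only, with pulls of arm $1$. By Lemma 2(b) and $K\ge16$, the number $Z$ of good pulls among the first $n$ satisfies $\mathbb EZ\le n/4$.

Suppose the constraint holds and $n$ non-baseline pulls do occur by round $t_0$. Then $\Delta(2Z-n)\ge-\epsilon t_0\ge-\Delta n/4$, so $Z\ge3n/8$. By Markov's inequality this has probability at most $2/3$.

Therefore, with probability at least $1/6$, fewer than $n$ such pulls occur by round $t_0$. This gives $6R\ge\Delta(t_0-\min\{T,n\})$. By (6),
$$\Delta\min\{T,n\}\le\Delta+\min\{\Delta T,\sqrt{KT}\}\lesssim R.$$
Hence $R\gtrsim\Delta(t_0+1)\gtrsim\min\{\Delta T,K/\epsilon\}$. Combining this with (6) completes the proof. ∎
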